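\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\untila}{\mathbin{\mathcal U\forall}}
\newcommand{\untile}{\mathbin{\mathcal U\exists}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\gap}{\mathsf{gap}}

\title{{\bf The Running Time of Model-Checking for\\ Computation Tree Logic with Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The logic CTL+Sync of Chatterjee and Doyen has until operators in which one position is shared by several paths. They located its model-checking problem between two levels of the polynomial hierarchy. We study how much time the problem takes on Kripke structures with $n$ states.
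We give an algorithm whose running time is, up to a polynomial factor, the product $\Pi$ of the periods of the strongly connected components. This is $n^{r+O(1)}$ per operator if $r$ components have period greater than one. A second algorithm, based on fast matrix multiplication, takes time $O(e^{1.18\sqrt{n\ln n}})$ per operator.
We prove conditional lower bounds for a single fixed formula. The exponent of $\Pi$ and the coefficient of $r$ are optimal unless satisfiability of CNF formulas with $N$ variables and unbounded clause width can be decided in time $(2-\varepsilon)^N$ times a polynomial. The order $\sqrt{n\log n}$ is optimal unless $\kappa\times\kappa$ Clique can be solved in time $\kappa^{o(\kappa)}$. These bounds do not assume the Exponential Time Hypothesis. Finally, we show that model-checking the same formula is $\mathrm{A}[2]$-complete with parameter~$r$.
\end{abstract}

\section{Introduction}

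A system is synchronizing if its different executions reach a good state after the same number of steps. Such a requirement compares the branches of a computation tree level by level, which classical branching-time logics cannot do. Chatterjee and Doyen~\cite{CD16} obtained a logic for it, CTL+Sync, by letting the quantifiers over positions in an until formula precede the quantifier over paths. There are two new operators. The formula $p\untila q$ asks for a level $k$ of the tree that satisfies $q$ everywhere, with $p$ everywhere on the earlier levels. The formula $p\untile q$ asks for a level $k$ such that each earlier level has a $p$-node with a $q$-descendant on level~$k$.

The main theorem of~\cite{CD16} states that model-checking CTL+Sync is in $\mathrm{P}^{\mathrm{NP}^{\mathrm{NP}}}$ and is hard for $\mathrm{P}^{\mathrm{NP}}_{\parallel}$. Almagor, Assa, and Boker~\cite{AAB23} later proved decidability over one-counter automata. The deterministic algorithms given by~\cite{CD16} take time $2^{O(n)}$ on structures with $n$ states, and the hardness result does not tell how far this can be reduced.

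For $\untila$, an answer comes from automata theory. This operator amounts to non-universality of unary nondeterministic automata, which is NP-complete~\cite{SM73} and can be decided in time $2^{O((n\log n)^{1/3})}$~\cite{CDG23}. For $\untile$ we know of no earlier study of the running time. The periodicity of unary automata~\cite{Chr86,To09} gives a routine bound: only about $L$ levels matter, where $L$ is the least common multiple of the periods of the strongly connected components. The operator quantifies over two levels, so exhaustive search takes about $L^2$ steps. In the worst case this is $e^{(2+o(1))\sqrt{n\ln n}}$, and it is $n^{2r+O(1)}$ if $r$ components have period greater than one. We ask whether both quantifiers have to be paid for, and whether $\untile$ can be made as cheap as~$\untila$.

\paragraph*{Contributions}
We complement the theorem of~\cite{CD16} with upper and lower bounds on the running time. Let $\Pi$ be the product of the periods. In the table below, the upper bounds are unconditional, hold for the whole logic, and are given per operator of the formula (Theorem~\ref{thm:upper}). The lower bounds hold for the fixed formula $p\untile q$, under the hypothesis in the last column (Theorem~\ref{thm:lower}).

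\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Time achieved & Time excluded & Hypothesis\\
\hline
$\Pi\cdot n^{O(1)}$ & $\Pi^{1-\varepsilon}\cdot n^{O(1)}$ & CNF-SAT\\
$n^{r+O(1)}$ & $O(n^{r-\varepsilon})$, for each fixed $r\geq 2$ & CNF-SAT\\
$O(e^{1.18\sqrt{n\ln n}})$ & $2^{o(\sqrt{n\log n})}$ & $\kappa\times\kappa$ Clique\\
 & $O(2^{n^{1/2-\varepsilon}})$ & Satisfiability Hypothesis\\
\hline
\end{tabular}
\end{center}

The first algorithm evaluates the inner quantifier of $\untile$ for all values of the outer one together, by eliminating the components in reverse topological order. The second combines this with matrix multiplication. We do not determine the best constant in its exponent. We show that a constant below $1$ would beat exhaustive search by an exponential factor on CNF formulas with $N$ variables and $o(N^2/\log N)$ clauses.

Lower bounds of this kind used to be derived from the Exponential Time Hypothesis (ETH), as in~\cite{FPSV15} for unary automata. Refutations of ETH were announced in 2026 (see~\cite{MIT26}), so we use neither ETH nor its strong form. Our hypotheses are stated in Section~\ref{sec:lower}. We also give a classification that needs no hypothesis. With parameter~$r$, model-checking $p\untile q$ is $\mathrm{A}[2]$-complete, and model-checking CTL+Sync is fixed-parameter tractable if and only if $\mathrm{FPT}=\mathrm{A}[2]$ (Theorem~\ref{thm:param}).

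\section{CTL + Synchronization}

A \emph{Kripke structure} $K$ consists of a finite set $T$ of states, a transition relation $R\subseteq T\times T$ in which every state has a successor, and a labeling of the states by sets of atomic propositions. Throughout, $n=|T|$. A \emph{walk} of length $j\geq 0$ is a sequence of states $t_0\dots t_j$ in which consecutive states are related by~$R$. Structures are given by adjacency lists, and algorithms run on a deterministic random-access machine.

\subsection{Syntax and semantics}

The formulas of CTL+Sync are built from atomic propositions with the Boolean connectives, the operators of CTL, and the binary operators $\untila$ and $\untile$. To define the last two, fix a state $t$, and let $P$ and $Q$ be the sets of states that satisfy $\varphi_1$ and $\varphi_2$. Let
\begin{align*}
A_j&=\{s\in T\mid \text{there is a walk of length $j$ from $t$ to $s$}\},\\
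B_i&=\{s\in T\mid \text{there is a walk of length $i$ from $s$ to a state of $Q$}\}.
\end{align*}
A position $j$ with $0\leq j<k$ is \emph{covered for $k$} if $A_j\cap P\cap B_{k-j}\neq\emptyset$.
\begin{itemize}
\item $K,t\models\varphi_1\untila\varphi_2$ if there is $k\geq0$ such that $A_k\subseteq Q$, and $A_j\subseteq P$ for all $j<k$.
\item $K,t\models\varphi_1\untile\varphi_2$ if there is $k\geq 0$ such that $t\in B_k$ and every $j<k$ is covered for $k$. We call such a $k$ a \emph{witness}.
\end{itemize}
This is the semantics of~\cite{CD16}, with the intended convention that the choice $k=0$ requires $t\in Q$. For $k\geq 1$, the condition $t\in B_k$ holds as soon as some position is covered. The \emph{model-checking problem} asks whether $K,t\models\varphi$, for given $K$, $t$, and $\varphi$. We assume that $K$ is labeled only by propositions that occur in~$\varphi$.

\subsection{Periods}

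By a \emph{component} we mean a strongly connected component that contains a cycle. Its \emph{period} is the greatest common divisor of the lengths of its cycles, or equivalently of the closed walks through any one of its states. A component is \emph{periodic} if its period exceeds~$1$, and $r$ is the number of periodic components.

Let $C_1,\dots,C_m$ be the components in a topological order, so that $a\leq b$ whenever $C_b$ is reachable from $C_a$. Let $d_1,\dots,d_m$ be their periods, and put
\[
\Pi=d_1\cdots d_m,\qquad L=\lcm(d_1,\dots,d_m),\qquad h=3n^2.
\]
Then $d_1+\dots+d_m\leq n$ and $L\leq\Pi\leq n^r$. Let $g(n)$ be the largest least common multiple of positive integers whose sum is at most $n$. Thus $L\leq g(n)$, and Landau~\cite{Lan03} proved that $\ln g(n)=(1+o(1))\sqrt{n\ln n}$.

For an integer $x$, let $A^a(x)$ be the set of states $s$ such that some walk from $t$ to $s$ visits $C_a$ and has length congruent to $x$ modulo $d_a$. Let $B^a(x)$ be the set of states $s$ such that some walk from $s$ to $Q$ has these two properties. The following lemma is a version of Chrobak's normal form~\cite{Chr86,To09}. We prove it because we need to know which component is responsible for each period. It holds in every directed graph with at most $n$ vertices.

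\begin{lemma}\label{lem:period}
The sets $A^a(x)$ and $B^a(x)$ are computable in polynomial time. For all $j\geq h$,
\[
A_j=\bigcup_{a=1}^m A^a(j)\qquad\text{and}\qquad B_j=\bigcup_{a=1}^m B^a(j).
\]
In particular, $A_{j+L}=A_j$ and $B_{j+L}=B_j$ for all $j\geq h$.
\end{lemma}

\begin{proof}
We first show that for $v\in C_a$, every multiple $e\geq n^2$ of $d_a$ is the length of a closed walk through $v$. Take a cycle through $v$ of length $\ell\leq n$. The lengths of the closed walks through $v$ are closed under addition and have greatest common divisor $d_a$. Hence their residues modulo $\ell$ form the subgroup of $\Z_\ell$ generated by~$d_a$. A shortest closed walk through $v$ with length congruent to $e$ modulo $\ell$ repeats no pair (state, length modulo $\ell$), so it is shorter than $n^2$. Adding copies of the cycle brings its length to~$e$.

The sets $A^a(x)$ are computed by a search in the graph of triples that record a state, a length modulo $d_a$, and whether $C_a$ has been visited. This graph has at most $2n^2$ vertices. So if $s\in A^a(j)$, there is a walk from $t$ to $s$ through $C_a$ of length $j_0<2n^2$ with $j_0\equiv j\pmod{d_a}$. For $j\geq h$ we can insert a closed walk of length $j-j_0$, and thus $s\in A_j$. Conversely, a walk of length $j\geq h$ repeats a state and therefore visits a component. The argument for $B_j$ is symmetric.
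\end{proof}

\section{Model-Checking}\label{sec:upper}

The expensive part of evaluating $\untile$ is to look, for each candidate $k$, for an uncovered position far from both $0$ and $k$. For integers $j,k$, let $\miss_b(j,k)$ be the statement
\[
A^a(j)\cap P\cap B^b(k-j)=\emptyset\quad\text{for all }1\leq a\leq m.
\]
By Lemma~\ref{lem:period}, a position $j$ with $h\leq j\leq k-h$ is uncovered for $k$ exactly when $\miss_b(j,k)$ holds for all $b$. Define
\[
\gap(k)=\min\{j\geq h\mid \miss_b(j,k)\text{ holds for all }b\},
\]
where $\min\emptyset=\infty$. This value depends only on $k$ modulo $L$, and it is either $\infty$ or less than $h+L$. We need the least such $j$, and not only its existence, because a position beyond $k$ does not prevent $k$ from being a witness. Both our algorithms compute the table of all $L$ values of $\gap$.

Let $\omega$ be the exponent of matrix multiplication. For each $\omega'>\omega$, two Boolean $\Delta\times\Delta$ matrices can be multiplied in time $O(\Delta^{\omega'})$.

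\begin{theorem}\label{thm:upper}
Given a Kripke structure with $n$ states and a CTL+Sync formula $\varphi$, the set of states that satisfy $\varphi$ can be computed
\begin{enumerate}
\item in time $|\varphi|\cdot\Pi\cdot n^{O(1)}$, hence in time $|\varphi|\cdot n^{r+O(1)}$;
\item in time $O(|\varphi|\cdot e^{c\sqrt{n\ln n}})$, for every constant $c>\sqrt{1+(\omega-1)^2/4}$.
\end{enumerate}
\end{theorem}

The recent bound $\omega\leq 9/4$~\cite{OAI26,Pas26} allows $c=1.18>\sqrt{89}/8$. The earlier bound $\omega<2.372$~\cite{ADV25} allows $c=1.22$.

\begin{proof}
As in~\cite{CD16}, we evaluate the subformulas bottom-up at every state. The Boolean and CTL operators take polynomial time. For the other two operators, fix $t$, $P$, and $Q$, and compute and store $A_j$ and $B_j$ for all $j<L+2h$. This takes time $L\cdot n^{O(1)}$, which is within both bounds.

{\bf The operator $\untila$}. It suffices to test the least $k$ with $A_k\subseteq Q$. If it exists, it is less than $L+h$ by Lemma~\ref{lem:period}.

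{\bf The operator $\untile$}. If $k\geq L+2h$ is a witness, then so is $k'=k-L$. Indeed, let $j<k'$. If $k'-j\geq h$, then $B_{k'-j}=B_{k-j}$, and $j$ is covered for $k'$ because it is covered for $k$. Otherwise $j>h$, so $A_j=A_{j+L}$, and $j$ is covered for $k'$ because $j+L$ is covered for $k$.

Thus only the candidates $k<L+2h$ have to be tested. Those below $2h$ are tested directly. For each other candidate, we test directly the positions $j<h$ and $j>k-h$, of which there are fewer than $2h$. The remaining positions are all covered if and only if $\gap(k)>k-h$. Given the table of $\gap$, all this takes time $L\cdot n^{O(1)}$. Lemmas~\ref{lem:elim} and~\ref{lem:matrix} below compute the table within the two bounds.
\end{proof}

The first lemma uses the fact that a walk meets the components in topological order. We start with a table indexed by the residues of $j$, and exchange them for residues of $k$, one component at a time. The scheme is in the style of Yates's algorithm~\cite{Yat37}.

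\begin{lemma}\label{lem:elim}
The table of $\gap$ can be computed in time $\Pi\cdot n^{O(1)}$.
\end{lemma}

\begin{proof}
For $0\leq b\leq m$, let
\[
\lambda_b=\lcm(d_1,\dots,d_b)\qquad\text{and}\qquad\mu_b=\lcm(d_{b+1},\dots,d_m),
\]
with $\lambda_0=\mu_m=1$. A state in $A^a(x)\cap B^b(y)$ is reachable from $C_a$ and can reach $C_b$. Hence this intersection is empty for $a>b$, and
\begin{equation}\label{eq:local}
\miss_b(j,k)\text{ depends only on }j\bmod\lambda_b\text{ and }k\bmod d_b.
\end{equation}
For $x\in\Z_{\lambda_b}$ and $z\in\Z_{\mu_b}$, let
\[
G_b(x,z)=\min\{j\geq h\mid j\equiv x\ (\mathrm{mod}\ \lambda_b),\text{ and }\miss_{b'}(j,z)\text{ for all }b'>b\}.
\]
This is well defined, because $d_{b'}$ divides $\mu_b$ for $b'>b$. The value $G_m(x,0)$ is the least $j\geq h$ that is congruent to $x$ modulo $L$, and $G_0(0,z)=\gap(z)$.

Group the numbers $j$ in the definition of $G_{b-1}(x,z)$ by their residue $x'$ modulo $\lambda_b$. By~\eqref{eq:local}, the truth of $\miss_b(j,z)$ is constant on each group. Therefore
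\begin{multline*}
G_{b-1}(x,z)=\min\{G_b(x',z\bmod\mu_b)\mid{}\\
x'\in\Z_{\lambda_b},\ x'\equiv x\ (\mathrm{mod}\ \lambda_{b-1}),\text{ and }\miss_b(x',z)\}.
\end{multline*}
There are $\lambda_b/\lambda_{b-1}\leq n$ residues $x'$ to try, and each is tested in polynomial time. So we can fill the tables $G_m,G_{m-1},\dots,G_0$ in polynomial time per entry. The table $G_b$ has $\lambda_b\mu_b\leq\Pi$ entries.
\end{proof}

The table $G_b$ has more than $L$ entries when a prime divides periods on both sides of $b$. Such a prime consumes twice as many states as a prime that occurs once. The second lemma treats these primes by matrix multiplication. It splits the constraints into two groups, as is done for dominating sets in~\cite{EG04}, and finds minima by the block method for extreme witnesses of a Boolean product~\cite{CKL07}.

\begin{lemma}\label{lem:matrix}
For every $c>\sqrt{1+(\omega-1)^2/4}$, the table of $\gap$ can be computed in time $O(e^{c\sqrt{n\ln n}})$.
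\end{lemma}

\begin{proof}
If $t$ cannot reach $Q$, then $\gap(k)=h$ for all $k$. Otherwise, delete the states that cannot reach $Q$. This removes whole components and no walk from $t$ to $Q$, so it does not change the function $\gap$. We keep the value of $n$, and use the other notation for the remaining graph.

Call a prime \emph{large} if it exceeds $\sqrt n$. A period has at most one large prime factor, counted with multiplicity. Call a component \emph{plain} if its period is a large prime that divides the period of no other component. Call it \emph{terminal} if no other component is reachable from it. Choose the topological order so that the plain terminal components come last, as $C_{m'+1},\dots,C_m$. Let
\begin{itemize}
\item $\tau$ be the product of the periods of the plain terminal components,
\item $\sigma$ be the product of the periods of the other plain components, and
\item $\delta$ be the least common multiple of the periods of the non-plain components.
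\end{itemize}
These numbers are pairwise coprime, $L=\sigma\tau\delta$, $\lambda_{m'}=\sigma\delta$, and $\mu_{m'}=\tau$. For $b\geq m'$ we have $\lambda_b\mu_b=L$. Hence the recurrence of Lemma~\ref{lem:elim} gives the table $G_{m'}$ in time $L\cdot n^{O(1)}$.

{\bf Redundant components}. Let $C_b$ be plain and not terminal, and let $C_{b'}$ be a terminal component reachable from it. From any state of $B^b(y)$ there is a walk to $Q$ that visits both $C_b$ and $C_{b'}$. We can lengthen this walk inside $C_b$ by any sufficiently large multiple of $d_b$. Since $d_b$ and $d_{b'}$ are coprime, its length can take every residue modulo $d_{b'}$. Thus $B^b(y)\subseteq B^{b'}(y)$ for all integers $y$, and $\miss_{b'}(j,k)$ implies $\miss_b(j,k)$. The plain non-terminal components can therefore be omitted from the conjunction that defines $\gap$. With~\eqref{eq:local}, we obtain
\begin{multline}\label{eq:gap}
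\gap(k)=\min\{G_{m'}(x,k\bmod\tau)\mid{}\\
x\in\Z_{\sigma\delta},\text{ and }\miss_b(x,k)\text{ for all non-plain }C_b\}.
\end{multline}

{\bf Matrix products}. Write $\delta=\delta_0D$, where $D$ is the product of the large primes that divide $\delta$. There are $O(\sqrt n/\log n)$ primes that are not large, and every prime power that divides $\delta$ is at most $n$. Hence $\delta_0=e^{O(\sqrt n)}$. Factor $D=D_1D_2$ by assigning its primes one by one to the factor that is currently smaller. The ratio of the factors stays at most $n$, so $D_1,D_2\leq\sqrt{nD}$. Every non-plain period divides $\delta_1=\delta_0D_1$ or $\delta_2=\delta_0D_2$, and both numbers are at most $\Delta=\delta_0\lceil\sqrt{nD}\,\rceil$.

For $i=1,2$, let $U_i$ be the Boolean matrix with rows $z_i\in\Z_{\delta_i}$ and columns $x\in\Z_{\sigma\delta}$, in which $U_i[z_i,x]=1$ if and only if $\miss_b(x,z_i)$ holds for all non-plain $C_b$ such that $d_b$ divides $\delta_i$. The condition on $x$ in~\eqref{eq:gap} becomes
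\[
U_1[k\bmod\delta_1,x]=U_2[k\bmod\delta_2,x]=1.
\]

For each $z\in\Z_\tau$, proceed as follows. Sort the columns $x$ by increasing value of $G_{m'}(x,z)$, and cut them into $\lceil\sigma\delta/\Delta\rceil$ consecutive blocks of at most $\Delta$ columns. For each block, compute the Boolean product $U_1U_2^{\mathsf T}$ restricted to the columns of that block. For each pair $(z_1,z_2)$, find the first block whose product has a $1$ at $(z_1,z_2)$, and scan it for the first $x$ with $U_1[z_1,x]=U_2[z_2,x]=1$. This $x$ attains the minimum in~\eqref{eq:gap} for all $k$ with residues $z,z_1,z_2$ modulo $\tau,\delta_1,\delta_2$. If there is no such block, the minimum is~$\infty$.

Fix $\omega'>\omega$ such that $\gamma=(\omega'-1)/2$ satisfies $\sqrt{1+\gamma^2}<c$. Since $\gamma\geq1/2$ and $\sqrt D\leq\Delta\leq e^{O(\sqrt n)}\sqrt D$, the total time is at most
\begin{equation}\label{eq:time}
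n^{O(1)}\cdot\tau\cdot\bigl(\lceil\sigma\delta/\Delta\rceil\,\Delta^{\omega'}+\Delta^3\bigr)\ \leq\ e^{O(\sqrt n)}\cdot(\sigma\tau D)\cdot D^{\gamma}.
\end{equation}

{\bf Counting states}. Let $n_1$ and $n_2$ be the sums of the prime factors of the squarefree numbers $\sigma\tau D$ and $D$. A prime factor of $D$ divides the periods of two components, or it is a proper divisor of one period. In both cases, the periods that it divides add up to at least twice its value. No period has two large prime factors, so $n_1+n_2\leq d_1+\dots+d_m\leq n$.

We have $\sigma\tau D\leq g(n_1)$ and $D\leq g(n_2)$. For every fixed $\eta>0$, Landau's theorem and the Cauchy--Schwarz inequality give
\begin{align*}
\ln(\sigma\tau D)+\gamma\ln D&\leq(1+\eta)\bigl(\sqrt{n_1}+\gamma\sqrt{n_2}\bigr)\sqrt{\ln n}+O(1)\\
&\leq(1+\eta)\sqrt{1+\gamma^2}\,\sqrt{n\ln n}+O(1).
\end{align*}
Taking $\eta$ small enough shows that~\eqref{eq:time} is $O(e^{c\sqrt{n\ln n}})$.
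\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} also holds for the extension of CTL+Sync by the operators $GF\forall$ and $GF\exists$ of~\cite[Section~3]{CD16}. They ask whether infinitely many sets $A_j$ are contained in, or intersect, a given set. It suffices to inspect $A_h,\dots,A_{h+L-1}$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We use three hypotheses on deterministic algorithms.
\begin{itemize}
\item The \emph{CNF-SAT hypothesis} (see~\cite{PW10}): for no $\varepsilon>0$ can satisfiability of CNF formulas with $N$ variables and $M$ clauses of unbounded width be decided in time $2^{(1-\varepsilon)N}(N+M)^{O(1)}$.
\item The \emph{$\kappa\times\kappa$ Clique hypothesis}: given a graph whose vertices form $\kappa$ rows of $\kappa$ vertices each, one cannot decide in time $\kappa^{o(\kappa)}$ whether it has a clique with one vertex in each row. The problem comes from~\cite{LMS18}. Szeider proposed its hardness as a replacement for ETH (see~\cite[Section~1.1]{PP26}).
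\item The \emph{Satisfiability Hypothesis}~\cite{SH90,MIT26}: for no $\varepsilon>0$ can satisfiability of CNF formulas of length $s$ be decided in time $O(2^{s^{1-\varepsilon}})$.
\end{itemize}
The refutations of ETH discussed in~\cite{MIT26} are slightly subexponential algorithms for clauses of bounded width. We know of no refutation of the three statements above. The next theorem consists of implications, which hold whatever their status.

\begin{theorem}\label{thm:lower}
Consider an algorithm for the model-checking problem of the fixed formula $p\untile q$, and let $0<\varepsilon<1/2$.
\begin{enumerate}
\item If it runs in time $\Pi^{1-\varepsilon}n^{O(1)}$, then the CNF-SAT hypothesis fails.
\item If, for some fixed $r\geq2$, it runs in time $O(n^{r-\varepsilon})$ on structures with $r$ periodic components, then the CNF-SAT hypothesis fails.
\item If it runs in time $O(2^{n^{1/2-\varepsilon}})$, then the Satisfiability Hypothesis fails.
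\item If it runs in time $O(e^{c\sqrt{n\ln n}})$ with $c>0$, then satisfiability of CNF formulas with $N$ variables and $o(N^2/\log N)$ clauses can be decided in time $2^{(c+o(1))N}$.
\item If it runs in time $2^{o(\sqrt{n\log n})}$, then the $\kappa\times\kappa$ Clique hypothesis fails.
\end{enumerate}
\end{theorem}

All the reductions use the construction of the following lemma. Coding assignments by residues goes back to~\cite{SM73}, and testing the $j$th clause at position $j$ is taken from~\cite[Lemma~2]{CD16}. In that proof, each clause has a path and a cycle of its own. Here the clauses share their cycles and cost three states each, and a second family of cycles lets us test the later positions as well.

\begin{lemma}\label{lem:gadget}
Let $(\ell_a)$ and $(\ell'_b)$ be finite lists of positive integers, called entry and exit moduli. Let $\Gamma_1,\dots,\Gamma_M$, with $M\geq 1$, be nonempty sets of congruences of the form $k\equiv z\pmod{\ell'_b}$. Let $E$ be a set of tests on pairs $(j,i)$, each of the form
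\[
j\equiv x\pmod{\ell_a}\quad\text{and}\quad i\equiv y\pmod{\ell'_b}.
\]
There is a Kripke structure with a state $t$ in which $p\untile q$ holds if and only if there exists $k\geq M+2$ such that
\begin{itemize}
\item[(i)] $k$ satisfies a congruence from each set $\Gamma_j$, and
\item[(ii)] for every $j$ with $M<j<k$, the pair $(j,k-j)$ passes a test from $E$.
\end{itemize}
The structure has at most $3M+2\sum_a\ell_a+\sum_b\ell'_b$ states. Its components are simple cycles of lengths $\ell_a$ and $\ell'_b$, one for each listed modulus. It can be built in time linear, up to logarithmic factors, in $\sum_a\ell_a+\sum_b\ell'_b+\sum_j|\Gamma_j|+|E|$.
\end{lemma}

\begin{proof}
The structure has four parts.
\begin{itemize}
\item For each exit modulus, there is a cycle with states $[b,y]$ for $y\in\Z_{\ell'_b}$, and transitions $[b,y]\to[b,y-1]$.
\item There is a path $t=u_0\to\dots\to u_{M-1}$. For $1\leq j\leq M$, there are two states $v_j,w_j$ with transitions $u_{j-1}\to v_j\to w_j$. Each congruence $k\equiv z\pmod{\ell'_b}$ in $\Gamma_j$ gives a transition $w_j\to[b,z-j-2]$.
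\item For each entry modulus, there is a cycle with states $\langle a,x\rangle$ for $x\in\Z_{\ell_a}$, and transitions $\langle a,x\rangle\to\langle a,x+1\rangle$. It is entered by the transition $u_{M-1}\to\langle a,M\rangle$.
\item For each pair $(a,x)$ that occurs in a test, there is a state $s_{a,x}$ with a transition $\langle a,x-1\rangle\to s_{a,x}$. The test with data $a,x,b,y$ gives a transition $s_{a,x}\to[b,y-1]$.
\end{itemize}
The proposition $p$ labels $t$ and the states $v_j$ and $s_{a,x}$. The proposition $q$ labels the states $[b,0]$. The claims on size, components, and construction time are immediate.

We have $[b,y]\in B_i$ if and only if $i\equiv y\pmod{\ell'_b}$. For $1\leq j\leq M$, we have $A_j\cap P=\{v_j\}$. Such a position $j<k$ is therefore covered if and only if $k\geq j+2$ and $k$ satisfies a congruence of $\Gamma_j$. For $j>M$, the set $A_j\cap P$ consists of the states $s_{a,x}$ with $j\equiv x\pmod{\ell_a}$. Such a position $j<k$ is covered if and only if $(j,k-j)$ passes a test.

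Neither $t$ nor its successors satisfy $q$, so $0$ and $1$ are not witnesses. If $2\leq k\leq M+1$, then position $k-1$ is uncovered. If $k\geq M+2$, then position $0$ is covered whenever position $1$ is, so $k$ is a witness exactly when (i) and (ii) hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Reduction from CNF satisfiability}. Let $\psi$ have $N$ variables and $M\geq1$ clauses, none of them empty. As in~\cite{PW10}, partition the variables into blocks $X_1,\dots,X_r$. Take distinct primes $p_b\geq 2^{|X_b|}$. A number $z\in\{0,\dots,p_b-1\}$ codes the assignment of $X_b$ given by its $|X_b|$ lowest bits. Put $k\equiv z\pmod{p_b}$ in $\Gamma_j$ if this assignment satisfies a literal of the $j$th clause.

Apply Lemma~\ref{lem:gadget} with the exit moduli $1,p_1,\dots,p_r$, the entry modulus $1$, and a single test in which both moduli are $1$. Condition (ii) is always true. By the Chinese remainder theorem, some $k\geq M+2$ satisfies (i) if and only if $\psi$ is satisfiable. The structure has $r$ periodic components, and
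\[
\Pi=p_1\cdots p_r,\qquad n\leq p_1+\dots+p_r+3M+3.
\]

{\bf Few large primes (item 2)}. Take blocks of size at most $\beta=\lceil N/r\rceil$. By Bertrand's postulate there are primes $p_b$ with $2^{\beta+b-1}<p_b\leq2^{\beta+b}$, and a sieve finds them. Since $r$ is fixed, $n=O(2^{N/r}+M)$ and the structure is built in time $2^{N/r}(N+M)^{O(1)}$. As $1/r\leq1-\varepsilon/r$, we decide satisfiability in total time $2^{(1-\varepsilon/r)N}(N+M)^{O(1)}$.

{\bf Many small primes (items 1, 3, and 4)}. Let $p_1,\dots,p_r$ be the first $r$ primes, where $r$ is least such that $\sum_b\lfloor\log_2p_b\rfloor\geq N$, and take blocks with $|X_b|\leq\lfloor\log_2p_b\rfloor$. Then $N\leq\log_2\Pi\leq N+r+\log_2p_r$. The prime number theorem gives $\ln\Pi\sim p_r$, $r=o(p_r)$, and $\sum_bp_b\sim p_r^2/(2\ln p_r)$. It follows that
\[
\Pi=2^{(1+o(1))N}\qquad\text{and}\qquad n\leq(1+o(1))\frac{(N\ln2)^2}{2\ln N}+3M.
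\]
These estimates prove item~1. If $\psi$ has length $s$, then $n=O(s^2)$ and $n^{1/2-\varepsilon}=O(s^{1-2\varepsilon})$, which proves item~3. If $M=o(N^2/\log N)$, then $\sqrt{n\ln n}\leq(1+o(1))N\ln2$, which proves item~4.

{\bf Reduction from $\kappa\times\kappa$ Clique (item 5)}. Let $\kappa\geq2$, and name the vertices $(a,\alpha)$ with $1\leq a\leq\kappa$ and $0\leq\alpha<\kappa$. Let $p_1,\dots,p_\kappa$ be the $\kappa$ smallest primes that are at least $2\kappa$. Each of them is $O(\kappa\log\kappa)$. Let $\Lambda$ be their product. A number $j$ \emph{selects} in row $a$ the vertex $(a,(j\bmod p_a)\bmod\kappa)$.

Use these primes both as entry and as exit moduli. Let $M=\kappa$, and let $\Gamma_b$ contain only $k\equiv0\pmod{p_b}$. For $a\neq b$, $0\leq x<p_a$, and $0\leq y<p_b$, include the test
\[
j\equiv x\pmod{p_a}\quad\text{and}\quad i\equiv-y\pmod{p_b}
\]
whenever the vertices $(a,x\bmod\kappa)$ and $(b,y\bmod\kappa)$ are not adjacent. Condition (i) says that $\Lambda$ divides $k$. For such a $k$, the pair $(j,k-j)$ passes a test if and only if the vertices selected by $j$ do not form a clique.

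If there is no clique with a vertex in each row, then $k=\Lambda$ satisfies (i) and (ii). Now suppose there is one. Since $p_a\geq2\kappa$, it is selected by at least $2^\kappa\geq\kappa+2$ numbers in $\{0,\dots,\Lambda-1\}$. One of them exceeds $M$, so (ii) fails for every positive multiple $k$ of $\Lambda$. Thus $p\untile q$ holds if and only if there is no such clique. The structure has $n=O(\kappa^2\log\kappa)$ states, so $\sqrt{n\log n}=O(\kappa\log\kappa)$, and item~5 follows.
\end{proof}

\begin{remark}
The structures used for item~4 have pairwise coprime periods. On all such structures $\Pi=L\leq g(n)$, so the first algorithm of Theorem~\ref{thm:upper} takes time $e^{(1+o(1))\sqrt{n\ln n}}$ per operator. On this class the constant $1$ is therefore optimal, provided that CNF formulas with $o(N^2/\log N)$ clauses require time $2^{(1-o(1))N}$.
\end{remark}

\section{Parameterized Complexity}\label{sec:param}

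Although our first algorithm pays for only one quantifier, the problem retains two quantifier blocks in the sense of parameterized complexity. The class $\mathrm{A}[2]$ consists of the problems that are fpt-reducible to the following one: given a finite relational structure and a first-order sentence with prefix $\exists^*\forall^*$, decide whether the sentence holds. The parameter is the length of the sentence. This problem remains $\mathrm{A}[2]$-hard when the relations have arity at most two and the quantifier-free part is a disjunction of literals~\cite[Chapter~8]{FG06}.

\begin{theorem}\label{thm:param}
With the number $r$ of periodic components as parameter, the model-checking problem for $p\untile q$ is $\mathrm{A}[2]$-complete. The model-checking problem for CTL+Sync is fixed-parameter tractable with parameter $r$ if and only if $\mathrm{FPT}=\mathrm{A}[2]$.
\end{theorem}

\begin{proof}
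{\bf Lower bound}. Take a sentence of the restricted form above, over the universe $\{0,\dots,u-1\}$. By adding dummy variables, assume that it has $M\geq2$ universal variables. Give the variables $v$ distinct primes $p_v\geq2u$ of polynomial magnitude. Two numbers $k$ and $j$ assign the value $(k\bmod p_v)\bmod u$ to each existential variable $v$, and the value $(j\bmod p_v)\bmod u$ to each universal variable~$v$.

We apply Lemma~\ref{lem:gadget}. For each literal, let $\ell$ be the product of the primes of its at most two variables, and list $\ell$ as an entry modulus and as an exit modulus. The truth of the literal depends only on $j$ and $k-j$ modulo $\ell$. Put in $E$ all pairs of residues that make it true. For each universal variable $v$, also list the exit modulus $p_v$, and take the singleton $\{k\equiv0\pmod{p_v}\}$ as one of the sets $\Gamma_1,\dots,\Gamma_M$. The structure is built in polynomial time, and $r$ is at most $M$ plus twice the number of literals.

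Condition (i) says that $k$ is a multiple of the product $\Lambda$ of the primes of the universal variables. Every assignment of the existential variables is coded by arbitrarily large multiples of $\Lambda$. Every assignment of the universal variables is coded by at least $2^M\geq M+2$ numbers below $\Lambda$, and hence by some $j$ with $M<j<\Lambda$. So a positive multiple $k$ of $\Lambda$ satisfies (ii) exactly when, with the existential values coded by $k$, every universal assignment makes some literal true. Thus $p\untile q$ holds if and only if the sentence does.

{\bf Upper bound}. We test the candidate $k=0$ directly, and express the existence of a witness $k\geq1$ by a sentence over the universe $\{0,\dots,h-1\}$. By the proof of Theorem~\ref{thm:upper}, it suffices to consider $k<h^{r+2}$, since $L+2h\leq h^{r+2}$. We write numbers with $r+2$ digits in base $h$.

The sentence quantifies existentially over the digits of $k$. It then quantifies universally over the digits of $j$ and $i$, the carries of their sum, and the intermediate values of Horner's rule for $j$ and $i$ modulo each period greater than~$1$. It states that $k\geq1$, and that $A_j\cap P\cap B_i\neq\emptyset$ whenever the auxiliary values are correct, $j+i=k$, and $i\geq1$. Each arithmetic step is checked by a precomputed relation of arity at most five.

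It remains to express $A_j\cap P\cap B_i\neq\emptyset$ without quantifiers. If $j<h$, then $A_j$ is determined by the last digit of $j$. Otherwise, by Lemma~\ref{lem:period}, it is the union of one fixed set, contributed by the components of period~$1$, and of $r$ sets that are each determined by one residue of $j$. The same holds for $B_i$. In each of the four cases, the condition is a disjunction of at most $(r+1)^2$ atoms over binary relations computable in polynomial time. The length of the sentence depends only on $r$, which proves membership in $\mathrm{A}[2]$.

{\bf The whole logic}. If CTL+Sync model-checking is fixed-parameter tractable, then $\mathrm{FPT}=\mathrm{A}[2]$ by the lower bound. Conversely, assume $\mathrm{FPT}=\mathrm{A}[2]$. Bottom-up evaluation needs at most $n|\varphi|$ evaluations of $\untile$ and $\untila$, all on the same graph, and we have just dealt with $\untile$. For $\untila$, if some state outside $P$ is reachable from $t$, then one is reachable in fewer than $n$ steps, and only $k<n$ has to be tested. Otherwise, we must decide whether $A_k\subseteq Q$ for some $k<h^{r+2}$. With the encoding above, this is an existential sentence whose length depends only on~$r$.
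\end{proof}

\section{Conclusion}

Under the CNF-SAT hypothesis, the optimal exponent of the product of the periods in the running time of CTL+Sync model-checking is exactly $1$. Under the $\kappa\times\kappa$ Clique hypothesis, the optimal exponent in terms of the number of states has order $\sqrt{n\log n}$. In both cases a single occurrence of $\untile$ accounts for the lower bound.

Two questions remain. The first is whether the constant $1.18$ can be lowered to $1$ on all structures. Our algorithm loses only on large primes that divide a period properly or divide several periods. The second concerns memory. Our tables can have exponential size, and we do not know whether time $\Pi\cdot n^{O(1)}$ is possible in polynomial space.

\end{document}
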